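\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{{\bf Covariance fields on negatively curved surfaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance fields were proposed as faithful representations of distributions on non-Euclidean manifolds.
We show that strictly negative curvature does not make them faithful.
On an analytic Hadamard surface of revolution, two different compactly supported radial distributions can share a covariance field
exactly when an Abel transform of the metric is a rational function. This gives explicit counterexamples.
If unbounded supports are allowed, there are counterexamples with smooth densities on complete surfaces whose curvature is uniformly as close to $-1$ as we wish.
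In the opposite direction, on the universal cover of every closed surface of negative curvature,
the trace of the covariance field determines all compactly supported distributions.
\end{abstract}

\section{Preliminaries}

We study whether a probability distribution on a curved surface can be recovered from its covariance field.
This section fixes the notation and describes the problem and the results.
For the Riemannian geometry used below, see \cite{carmo}.

\subsection{Covariance and moment fields}

Let $M$ be a complete smooth Riemannian surface with distance $d$ and Gauss curvature $K$.
Let $U(q)$ be the complement of the cut locus of $q$, and write $\overrightarrow{qp}=\exp_q^{-1}p$ for $p\in U(q)$.
A {\it Hadamard surface} is a complete, simply connected surface with $K\le 0$.
On such a surface $U(q)=M$, and $\overrightarrow{qp}$ is smooth in $(q,p)$. It is analytic if the metric is analytic.

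\begin{definition}
The $k$-th moment field and the Fr\'echet function of a distribution $F$ on $M$ are
$$
\Sigma^{(k)}_F(q)=\int_{U(q)}(\overrightarrow{qp})^{\otimes k}\,dF(p),
\qquad
\rho_F(q)=\int_M d^2(q,p)\,dF(p),
$$
whenever the integrals converge absolutely. The covariance field of $F$ is $\Sigma_F=\Sigma^{(2)}_F$.
\end{definition}

We use the same notation for signed measures. We say that $F$ has finite variance if $\rho_F<\infty$.
On a Hadamard surface $\Sigma_F$ is then continuous, and its trace with respect to the metric is $\rho_F$.

\subsection{The recovery problem}

In Euclidean space $\Sigma_F$ depends only on the first two moments of $F$.
Balov \cite{balov1}, who introduced covariance fields, proposed that non-zero curvature removes this degeneracy.
His test cases were spheres and the hyperbolic plane.
Theorem 3 of \cite{balov1} asserts that a compactly supported $F$ can be recovered from $\Sigma_F$ if
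$\exp^{-1}$ is Lipschitz on the support and random matrices of squared distances have full rank.
The rank condition is studied further in \cite{balov2}.

Some neighboring questions have known answers.
The Fr\'echet function determines a distribution on the circle, but not on the standard flat tori of higher dimension \cite{gtv}.
On hyperbolic space the expected distance, without the square, determines a distribution with finite first moment \cite{lyons}.
Covariance fields localized by a kernel are studied in Euclidean space in \cite{dmm}.

We prove three theorems.
\begin{enumerate}
\item Theorem \ref{th:rational} lists all analytic Hadamard surfaces of revolution on which recovery fails for compactly supported radial distributions.
Many of them have $K<0$ everywhere, and they approximate the hyperbolic plane on compact sets.
On these surfaces no finite number of moment fields suffices for recovery, although the Lipschitz condition holds and so does the rank condition of \cite{balov2}.
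\item Theorem \ref{th:pinched} shows that recovery can fail on a complete analytic plane with $|K+1|<\epsilon$ everywhere.
Here the distributions have unbounded support, smooth densities and finite exponential moments.
\item Theorem \ref{th:cover} shows that compactly supported distributions can always be recovered on the universal cover of a closed surface with $K<0$.
The metric is only assumed to be smooth.
\end{enumerate}

The first two results come from an exact formula for the moment fields of a circle.
The third uses the geodesic flow near a closed geodesic, and a rigidity theorem of Ghys \cite{ghys} and Hurder and Katok \cite{hk}.

\section{Surfaces of revolution}

\subsection{Profiles and geodesics}

Let $(a,\theta)$ be polar coordinates of $z\in\mathbb{R}^2$. We consider metrics
\begin{equation}\label{eq:metric}
g=\varphi(a^2)^2\,da^2+a^2\,d\theta^2
=|dz|^2+\frac{\varphi(|z|^2)^2-1}{|z|^2}\,(z\cdot dz)^2 .
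\end{equation}
The distance $r$ from the origin satisfies $dr=\varphi(a^2)\,da$. Hence
\begin{equation}\label{eq:curv}
K=-\frac1a\,\frac{d^2a}{dr^2}=\frac{2\varphi'(a^2)}{\varphi(a^2)^3}.
\end{equation}

\begin{definition}
A profile is a smooth, positive, non-increasing function $\varphi$ on $[0,\infty)$ such that $\varphi(0)=1$ and $\int_0^\infty\varphi(a^2)\,da=\infty$.
\end{definition}

Profiles correspond to Hadamard surfaces with a rotational symmetry.
The Euclidean plane has $\varphi=1$, and the hyperbolic plane has $\varphi(x)=(1+x)^{-1/2}$.
We call a measure {\it radial} if it is invariant under rotations.
A radial distribution is a mixture of the uniform distributions $\sigma_b$ on the circles $\{a=b\}$, $b\ge0$.

For $x,y\ge 0$ define
\begin{equation}\label{eq:Phi}
\Phi(x,y)=\int_0^1\varphi\big(y+u^2(x-y)\big)\,du,
\qquad
T(x,y)=(x-y)\,\Phi(x,y)^2 .
\end{equation}
Integrating the $u$-derivative of $u\,\varphi(y+u^2(x-y))$ over $[0,1]$ gives $\Phi+2(x-y)\partial_x\Phi=\varphi(x)$. Therefore
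\begin{equation}\label{eq:dT}
T(x,y)=T(0,y)+\int_0^x\varphi(v)\,\Phi(v,y)\,dv .
\end{equation}
The map $\varphi\mapsto\Phi$ is linear, and for $\beta>0$ direct integration gives
\begin{equation}\label{eq:block}
\varphi(x)=(x+\beta)^{-3/2}
\quad\Longrightarrow\quad
\Phi(x,y)=\frac{1}{(y+\beta)\sqrt{x+\beta}} .
\end{equation}

The function $\Phi$ measures arclength. Along a unit speed geodesic with velocity $e$, put
$$
L=\langle e,\partial_\theta\rangle,\qquad w=\langle e,a\,\partial_r\rangle,\qquad\textrm{so that}\quad L^2+w^2=a^2 .
$$
By Clairaut's relation $L$ is constant. The field $a\,\partial_r$ is smooth and its covariant derivative is $da/dr$ times the identity.
Thus $w$ increases at the rate $1/\varphi(a^2)$. The signed arclength from the point where $w=0$ is therefore
\begin{equation}\label{eq:arclength}
\int_0^w\varphi(L^2+v^2)\,dv=w\,\Phi(a^2,L^2),
\end{equation}
and its square is $T(a^2,L^2)$.

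\subsection{Moment fields of a circle}

Fix a point $q$ with coordinate $a>0$. Let $e_\alpha=\cos\alpha\,\partial_r+\sin\alpha\,a^{-1}\partial_\theta$ be the unit vectors at $q$.
For $c\in[-1,1]$ put
$$
y=y(c)=a^2(1-c^2),\qquad t=t(c)=ac\,\Phi(a^2,y(c)).
$$
In the integrals below, derivatives with respect to $c$ are evaluated at $c=\cos\alpha$.

\begin{proposition}\label{prop:circle}
Let $\varphi$ be an analytic profile. For all $b\ge0$ and $k\ge 1$,
\begin{equation}\label{eq:moments}
\Sigma^{(k)}_{\sigma_b}(q)=\frac{(-1)^k}{2\pi a(k+1)}\sum_{0\le 2j\le k+1}\binom{k+1}{2j}
\int_0^{2\pi}e_\alpha^{\otimes k}\,\partial_c\big[t^{k+1-2j}\,T(b^2,y)^j\big]\,d\alpha .
\end{equation}
In particular,
\begin{equation}\label{eq:cov}
\Sigma_{\sigma_b}(q)=\frac1{2\pi a}\int_0^{2\pi}e_\alpha\otimes e_\alpha\;\partial_c\Big[\frac{t^3}{3}+t\,T(b^2,y)\Big]\,d\alpha .
\end{equation}
\end{proposition}
{\it Proof.}
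Suppose first that $b>a$. The ray from $q$ in the direction $e_\alpha$ has $L=a\sin\alpha$ and starts with $w=a\cos\alpha$.
It meets the circle of radius $b$ exactly once, and transversally, when $w=\sqrt{b^2-L^2}$.
By (\ref{eq:arclength}) its length up to that point is
$$
\ell=\sqrt{T(b^2,y)}-t,\qquad c=\cos\alpha .
$$
Let $\theta(\alpha)$ be the angular coordinate of the endpoint. This is a smooth, orientation preserving bijection of the circle.
The first variation formula gives $d\ell/d\alpha=L\,\theta'(\alpha)$, that is, $\theta'(\alpha)=-a^{-1}\partial_c\ell$. Hence
$$
\Sigma^{(k)}_{\sigma_b}(q)=\frac1{2\pi}\int_0^{2\pi}\ell^k e_\alpha^{\otimes k}\,\theta'(\alpha)\,d\alpha
=\frac{-1}{2\pi a(k+1)}\int_0^{2\pi}e_\alpha^{\otimes k}\,\partial_c\big[\ell^{k+1}\big]\,d\alpha .
$$

Expand $\ell^{k+1}$ by the binomial theorem. The function $t$ is odd in $c$, and $T(b^2,y)$ is even.
So the substitution $\alpha\mapsto\alpha+\pi$ multiplies $e_\alpha^{\otimes k}\,\partial_c[t^{k+1-i}T^{i/2}]$ by $(-1)^i$.
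The terms with odd $i$ integrate to zero, and the remaining terms give (\ref{eq:moments}).

No square root of $T$ is left in (\ref{eq:moments}), and both of its sides are analytic in $b\in[0,\infty)$. Hence it holds for all $b$.
\qquad$\Box$

\medskip
By (\ref{eq:dT}) and (\ref{eq:cov}), the covariance field of $\sigma_b$ depends on $b$ only through the integrals
$\int_0^{b^2}\varphi(x)\Phi(x,y)\,dx$, and it is an affine function of them.
We can therefore control how much the field retains by prescribing the span of the functions $\Phi(\cdot,y)$.

\section{Distributions with equal covariance fields}

\subsection{Compactly supported distributions}

Consider the Abel transform of the profile,
$$
C(y)=\Phi(0,y)=\int_0^1\varphi\big(y(1-u^2)\big)\,du .
$$

\begin{lemma}\label{lem:contour}
Let $\varphi$ be holomorphic in a convex complex neighborhood of $[0,R]$, and let $E$ be a positively oriented ellipse
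around $[0,R]$ in that neighborhood. Then for $x,y\in[0,R]$,
\begin{equation}\label{eq:contour}
\Phi(x,y)=\frac1{2\pi i}\oint_E\frac{C(\zeta)\,(1-x/\zeta)^{-1/2}}{\zeta-y}\,d\zeta .
\end{equation}
\end{lemma}
{\it Proof.}
Take first $\varphi(x)=(1+\epsilon x)^{-3/2}$ with small $\epsilon>0$. By (\ref{eq:block}),
$\Phi=(1+\epsilon x)^{-1/2}(1+\epsilon y)^{-1}$ and $C(\zeta)=(1+\epsilon\zeta)^{-1}$.
Outside $E$ the integrand has a single pole, at $-1/\epsilon$, and it is $O(\zeta^{-2})$ at infinity. The residue at this pole gives (\ref{eq:contour}).

Comparing powers of $\epsilon$ proves the formula for all monomials $\varphi$.
The general case follows from Runge's theorem, because $\varphi\mapsto C$ preserves locally uniform convergence on the convex neighborhood.
\qquad$\Box$

\medskip
The next theorem is an analogue of Kronecker's theorem on Hankel operators of finite rank.
Its proof borrows the division argument used to describe the kernel of a Hankel operator; see \cite{peller}.

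\begin{theorem}\label{th:rational}
For the surface (\ref{eq:metric}) with an analytic profile $\varphi$, the following are equivalent.
\begin{enumerate}
\item[(i)] Two different compactly supported radial distributions have the same covariance field at every point.
\item[(ii)] $C$ is a rational function.
\item[(iii)] For every $k$ there are continuous functions $f_1,\dots,f_N$ such that the moment fields of orders at most $k$
of a compactly supported radial distribution $F$ depend only on the $N$ numbers $\int f_i\,dF$.
\end{enumerate}
\end{theorem}
{\it Proof.}
Assume (ii). The poles of $C$ lie off $[0,\infty)$. Evaluate (\ref{eq:contour}) by the residues at these poles and at infinity.
By the Leibniz rule, $\Phi(x,y)$ is a finite sum of products of an analytic function of $x$ and an analytic function of $y$.
The same is then true of each power $T^j$. Now (\ref{eq:moments}) gives (iii) away from the origin, and continuity gives it at the origin.

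Assume (iii) with $k=2$. Given $N+2$ different circles, some non-trivial linear combination of their uniform distributions
has total mass zero and annihilates $f_1,\dots,f_N$. Its positive and negative parts, after normalization, satisfy (i).

Finally assume (i). Let $\mu$ be the difference of the two distributions, supported in $\{|z|^2\le R\}$, and put
$m(x)=\varphi(x)\,\mu\{|z|^2>x\}$. Since $\mu\ne0$ is radial and has mass zero, $m$ is not zero almost everywhere. By (\ref{eq:dT}),
$$
G(y):=\int T(|z|^2,y)\,d\mu(z)=\int_0^R m(x)\,\Phi(x,y)\,dx .
$$
Take the angular component of (\ref{eq:cov}) and integrate by parts in $\alpha$. For every $a>0$ we obtain
$$
0=\int_0^{2\pi}\sin^2\alpha\;\partial_c\big[t\,G(y)\big]\,d\alpha
=\int_0^{2\pi}t\cos\alpha\;G(a^2\sin^2\alpha)\,d\alpha .
$$
The factor $t\cos\alpha$ is positive for almost every $\alpha$. If the analytic function $G$ were not identically zero, it would have a strict constant sign
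on some interval $(0,\delta)$, and the last integral would not vanish for small $a$. Hence $G=0$.

Choose $E$ as in Lemma \ref{lem:contour}, and define
$$
S(\zeta)=\int_0^R m(x)\,(1-x/\zeta)^{-1/2}\,dx,
\qquad
J(y)=\frac1{2\pi i}\oint_E\frac{C(\zeta)S(\zeta)}{\zeta-y}\,d\zeta .
$$
The function $S$ is holomorphic on the Riemann sphere minus $[0,R]$. Its Taylor coefficients at infinity are non-zero multiples of the moments of $m$,
so $S\not\equiv0$. By the lemma, $J=G=0$ on $[0,R]$, and hence $J=0$ inside $E$.
The jump formula for Cauchy integrals shows that $CS=-J$ just outside $E$.
But $J$ is holomorphic in the whole exterior of $E$, including infinity.
Thus $C=-J/S$ extends meromorphically to the Riemann sphere, and is rational.
\qquad$\Box$

\begin{example}\label{ex:explicit}\rm
Let
$$
\varphi(x)=\tfrac12+\tfrac12(1+x)^{-3/2}.
$$
The surface is complete and analytic, and $K<0$ everywhere by (\ref{eq:curv}).
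Put $h=\sqrt{1+x}$. By (\ref{eq:block}),
$$
4T(x,y)=-(1+y)+\frac1{(1+y)^2}+\Big(h^2-\frac2h\Big)+\frac1{1+y}\Big(2h-\frac1{h^2}\Big).
$$
So the whole covariance field of a radial distribution depends only on the expectations of $h^2-2/h$ and $2h-1/h^2$, where $x=|z|^2$.
The circles with $b^2=0,3,8,15$ have $h=1,2,3,4$. For each of
$$
F_1=\frac{317\,\sigma_0+1269\,\sigma_{\sqrt8}}{1586},
\qquad
F_2=\frac{1146\,\sigma_{\sqrt3}+440\,\sigma_{\sqrt{15}}}{1586},
$$
the two expectations are $10258/1586$ and $7790/1586$.
Thus $F_1$ and $F_2$ have disjoint supports and the same covariance field.
\qquad$\Box$
\end{example}

Such surfaces are dense among Hadamard surfaces of revolution.

\begin{corollary}\label{cor:dense}
Every profile $\varphi_0$ is a limit, in $C^\infty$ on compact sets, of analytic profiles that have $K<0$ everywhere and satisfy the conditions of Theorem \ref{th:rational}.
\end{corollary}
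{\it Proof.}
Given $R$, take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,R]$ and $0$ on $[R+1,\infty)$. The formula
$$
Q_0\Big(\frac1{1+x}\Big)=-(1+x)^{5/2}\chi(x)\,\varphi_0'(x)
$$
defines a smooth non-negative function $Q_0$ on $[0,1]$, which vanishes near $0$.
Approximate it in $C^\infty$ by polynomials $Q$ that are positive on $[0,1]$, and put
$$
\varphi(x)=1-\int_0^x(1+v)^{-5/2}\,Q\Big(\frac1{1+v}\Big)\,dv .
$$
Then $\varphi'<0$, and $\varphi\to\varphi_0$ in $C^\infty[0,R]$.
Also $\varphi(\infty)$ tends to $1+\int\chi\varphi_0'\ge\varphi_0(R+1)>0$, so $\varphi$ is a profile when $Q$ is close to $Q_0$.
It is a linear combination of $1$ and the functions $(1+x)^{-j-3/2}$, $j\ge0$.
Differentiating (\ref{eq:block}) in $\beta$ shows that $C$ is rational.
\qquad$\Box$

\begin{example}\rm
The same construction works inside a spherical cap. Fix $R<1$.
A cap $D$ of radius $\arcsin R$ in the unit sphere has the form (\ref{eq:metric}) with $a\le R$ and $\varphi=(1-x)^{-1/2}$.
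By polynomial approximation and a cutoff, there are smooth metrics on $\mathbb{S}^2$, arbitrarily $C^\infty$ close to the round one,
for which $\varphi$ is a polynomial on $D$.

By (\ref{eq:arclength}), geodesic segments in $D$ have length at most $2\arcsin R+o(1)$.
Klingenberg's estimate bounds the injectivity radius below by $\pi/\sqrt{\max K}=\pi-o(1)$.
So the proof of Proposition \ref{prop:circle} applies to points and circles in $D$, and $T$ is a polynomial.
Hence there are two different distributions supported inside $D$ whose covariance fields agree on $D$. We make no claim about the fields outside $D$.
\qquad$\Box$
\end{example}

\subsection{The rank condition}

On a Hadamard surface $\exp^{-1}$ is smooth, so it is Lipschitz on compact sets.
We check that our negatively curved examples also have full rank almost everywhere in the sense of \cite{balov2}.

\begin{lemma}\label{lem:rank}
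Let $\varphi$ be an analytic profile with $\varphi'<0$. For every $k$, the matrix $\{d^2(q_i,p_j)\}_{i,j=1}^k$ is non-singular
for almost every choice of the $2k$ points.
\end{lemma}
{\it Proof.}
The determinant is analytic. If it vanishes identically, the functions $d^2(\cdot,p)$ span a finite-dimensional space.
This space is invariant under rotations, so it consists of trigonometric polynomials in $\theta$ of bounded degree.

A complete geodesic with $|L|\ge1$ sweeps the angle
$$
\int_{-\infty}^\infty\frac{\varphi(L^2(1+v^2))}{1+v^2}\,dv
\le\theta_0:=\int_{-\infty}^\infty\frac{\varphi(1+v^2)}{1+v^2}\,dv<\pi .
$$
Take two points at distance $r$ from the origin, with angular separation $\theta\in(\theta_0,\pi]$.
The segment joining them has $|L|<1$, so it passes within a bounded distance of the origin and has length $2r-O(1)$.
As $r\to\infty$, the functions $d^2/(4r^2)$ of $\theta$ therefore tend to $1$ on an interval, while they vanish at $\theta=0$.
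This is impossible for trigonometric polynomials of bounded degree.
\qquad$\Box$

\medskip
Thus full rank does not imply recovery. In the proof of Theorem 3 of \cite{balov1}, the constant that separates the minimum
of the discretized problem depends on the partition, and no lower bound for it is given as the partition is refined.

\subsection{Surfaces uniformly close to the hyperbolic plane}

In Example \ref{ex:explicit} and Corollary \ref{cor:dense} the curvature tends to zero at infinity. We now keep it close to $-1$.
The hyperbolic profile is a continuous superposition of the functions (\ref{eq:block}):
\begin{equation}\label{eq:hyp}
\varphi_0(x)=(1+x)^{-1/2}=\frac12\int_1^\infty(x+\beta)^{-3/2}\,d\beta .
\end{equation}
If we replace the integral by a sum over a geometric progression, the covariance field of a radial distribution retains only a sequence of numbers.
The next lemma, modeled on Stieltjes' log-normal example in the moment problem, shows that this sequence is not enough.

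\begin{lemma}\label{lem:stieltjes}
For every $\tau>1$ there is a smooth real function $m\not\equiv0$ on $(0,\infty)$ such that
$$
\int_0^\infty\frac{m(x)}{\sqrt{x+\tau^j}}\,dx=0,\qquad j\in\mathbb{Z},
$$
and $x^N m^{(k)}(x)$ is bounded for every $k\ge0$ and every real $N$.
\end{lemma}
{\it Proof.}
Let $S(\beta)=e^{-(\ln\beta)^2}\sin(\pi\ln\beta/\ln\tau)$.
Its Mellin transform $\tilde S(s)=\int_0^\infty S(\beta)\beta^{s-1}d\beta$ is entire and has Gaussian decay in every vertical strip. Put
$$
m(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,s=1/4}\frac{\sqrt\pi\;\tilde S(s)}{\Gamma(s)\,\Gamma(\frac12-s)}\;x^{-s-1/2}\,ds .
$$
This function is real, by symmetry under $s\mapsto\bar s$.
The function $1/\Gamma$ is entire and grows at most exponentially in vertical strips.
So we may differentiate under the integral and move the line of integration to any other vertical line. This proves the bounds.

For $0<\mathrm{Re}\,s<1/2$, Euler's beta integral gives
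$$
\int_0^\infty\frac{x^{-s-1/2}}{\sqrt{x+\beta}}\,dx=\frac{\Gamma(s)\,\Gamma(\frac12-s)}{\sqrt\pi}\,\beta^{-s}.
$$
By Fubini's theorem and Mellin inversion, $\int_0^\infty m(x)(x+\beta)^{-1/2}dx=S(\beta)$.
This function is not identically zero, and it vanishes at every $\tau^j$.
\qquad$\Box$

\begin{theorem}\label{th:pinched}
Let $g_0$ be the hyperbolic metric on the plane, and let $\epsilon>0$.
There is a complete analytic metric $g$ with
$$
(1-\epsilon)g_0\le g\le(1+\epsilon)g_0,\qquad |K+1|<\epsilon\ \textrm{ everywhere},
$$
for which two different distributions have the same covariance field at every point.
These distributions have smooth positive densities, and $e^{Nr}$ is integrable with respect to both for every $N$.
\end{theorem}
{\it Proof.}
For $\tau>1$ put $\kappa=1-\tau^{-1/2}$ and
$$
\varphi(x)=\kappa\sum_{j=0}^\infty\tau^j\,(x+\tau^j)^{-3/2}.
$$
The series is holomorphic off $(-\infty,-1]$, and $\varphi(0)=1$. For $s>1$ and $x\ge0$, comparison on each interval $[\tau^j,\tau^{j+1}]$ gives
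$$
\int_1^\infty(x+\beta)^{-s}d\beta\le(\tau-1)\sum_{j\ge0}\tau^j(x+\tau^j)^{-s}\le\tau^s\int_1^\infty(x+\beta)^{-s}d\beta .
$$
Apply this with $s=3/2$ and $s=5/2$, and note that $2\kappa/(\tau-1)\to1$ as $\tau\to1$.
By (\ref{eq:hyp}), both $\varphi/\varphi_0$ and $\varphi'/\varphi_0'$ tend to $1$ uniformly on $[0,\infty)$.
By (\ref{eq:metric}) and (\ref{eq:curv}), the metric has the required properties when $\tau$ is close to $1$. Fix such a $\tau$.

By (\ref{eq:dT}) and (\ref{eq:block}),
$$
T(x,y)=T(0,y)+\sum_{j\ge0}\frac{\kappa\tau^j}{y+\tau^j}\,\psi_j(x),
\qquad
\psi_j(x)=\int_0^x\frac{\varphi(v)}{\sqrt{v+\tau^j}}\,dv .
$$
We have $0\le\psi_j(x)\le x\tau^{-j/2}$. The factors $\tau^j/(y+\tau^j)$ and their $y$-derivatives are bounded by $1$ in absolute value.
So for each $q$ other than the origin, (\ref{eq:cov}) becomes
\begin{equation}\label{eq:series}
\Sigma_{\sigma_b}(q)=\Sigma_{\sigma_0}(q)+\sum_{j\ge0}\psi_j(b^2)\,\Xi_j(q),
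\end{equation}
where the tensors $\Xi_j(q)$ do not depend on $b$ and are bounded in $j$.

Take $m$ from Lemma \ref{lem:stieltjes} and define the signed measures
$$
d\nu(x)=-(m/\varphi)'(x)\,dx,\qquad\mu=\int_0^\infty\sigma_{\sqrt x}\;d\nu(x).
$$
Then $\mu\ne0$, its total mass is zero, and $\int x^Nd|\nu|<\infty$ for all $N$. Integration by parts gives
$$
\int_0^\infty\psi_j\,d\nu=\int_0^\infty\frac{m(x)}{\sqrt{x+\tau^j}}\,dx=0 .
$$
The bound on $\psi_j$ allows us to integrate (\ref{eq:series}) term by term. Thus $\Sigma_\mu=0$ away from the origin, and at the origin by continuity.

In terms of $x=a^2$ the area element is $\frac12\varphi\,dx\,d\theta$, so $\mu$ has density $f=-(m/\varphi)'/(\pi\varphi)$.
This density vanishes to infinite order at the origin, and it decays faster than every power of $x$ at infinity. The functions
$$
f_\pm=\sqrt{f^2+e^{-2x}}\pm f
$$
are smooth and positive, have the same integral, and differ by $2f$. After normalization they are the required densities.
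The exponential moments are finite because $e^r$ is bounded by a constant times a power of $1+x$.
\qquad$\Box$

\medskip
The positive and negative parts of $\mu$ give a mutually singular pair with the same property.
For this profile $C(y)=\kappa\sum_j\tau^{j/2}/(y+\tau^j)$ has infinitely many poles.
By Theorem \ref{th:rational}, a radial counterexample on this surface cannot have compact support.

\section{Recovering distributions on covers of closed surfaces}

We now show that a cocompact group of isometries rules out examples with compact support.
Constant and variable curvature need different arguments.

\subsection{The hyperbolic plane}

This case follows from standard harmonic analysis \cite{helgason}.
We prove it for all distributions of finite variance, which shows that the perturbation in Theorem \ref{th:pinched} is necessary.

\begin{proposition}\label{prop:hyp}
On the hyperbolic plane, a distribution of finite variance is determined by its Fr\'echet function.
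\end{proposition}
{\it Proof.}
On radial functions $\Delta=\partial_r^2+\coth r\,\partial_r$. Therefore
$$
\Delta^2r^2=2+2H(r),\qquad H(r)=\frac{r\coth r-1}{\sinh^2r}.
$$
The function $H$ is smooth, positive and integrable over the plane.
Let $\mu$ be a difference of two distributions of finite variance with $\rho_\mu=0$.
Apply $\Delta^2$ in the weak sense. Since $\mu$ has mass zero, we obtain $\mu*H=0$.

Let $\chi$ be smooth, radial and compactly supported. Then $f=\mu*\chi$ belongs to $L^1\cap L^2$, and $f*H=0$ because radial convolutions commute.
The Fourier transform of $f*H$ is that of $f$ multiplied by the spherical transform $\hat H(\lambda)$.
The latter is holomorphic for $|\mathrm{Im}\,\lambda|<1/2$ and continuous on the closed strip, and $\hat H(i/2)=\int H>0$.
So its real zeros are isolated, and $f=0$ by the Plancherel theorem. Letting $\chi$ run through an approximate identity gives $\mu=0$.
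\qquad$\Box$

\subsection{Half-planes}

A half-plane in a Hadamard surface is a component of the complement of a complete geodesic.
We use the following theorem of Anikonov and Romanov \cite{ar}; see also \cite{psu}.
On a compact Riemannian disc with strictly convex boundary and no conjugate points,
a smooth one-form whose integrals along all maximal geodesics vanish is exact.

\begin{lemma}\label{lem:half}
A compactly supported signed measure $\mu$ on a Hadamard surface that vanishes on every half-plane is zero.
\end{lemma}
{\it Proof.}
Let $e_\alpha$ parametrize the unit circle at $q$, and consider the half-planes $H_\alpha=\{p:\langle\overrightarrow{qp},e_\alpha\rangle>0\}$. Then
$$
\int_{p\ne q}\frac{\overrightarrow{qp}}{d(q,p)}\,d\mu(p)=\frac12\int_0^{2\pi}e_\alpha\,\mu(H_\alpha)\,d\alpha=0 .
$$
The left side is minus the weak gradient of $q\mapsto\int d(q,p)\,d\mu(p)$, so this function is constant.

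The kernel $d(q,p)=|\overrightarrow{qp}|$ is smooth off the diagonal.
The Fourier transform of $|v|$ on $\mathbb{R}^2$ is $-2\pi|\xi|^{-3}$ away from zero.
So $d(q,p)$ is the kernel of an elliptic pseudodifferential operator of order $-3$, and $\mu$ has a smooth density by elliptic regularity.

Some half-plane contains the support of $\mu$, so $\mu$ has mass zero.
Hence $\mu=d\vartheta$ for a smooth, compactly supported one-form $\vartheta$.
By Stokes' theorem, $\vartheta$ integrates to zero along every complete geodesic.
The theorem quoted above, applied to a large geodesic disc, shows that $\vartheta$ is exact. Thus $\mu=0$.
\qquad$\Box$

\subsection{Closed geodesics with twist}

Let $M$ be the universal cover of a closed oriented surface with a smooth metric and $K<0$.
Let $\Gamma$ be the deck group and $\partial M$ the circle at infinity.
For $\xi\in\partial M$, let $b_\xi$ be a Busemann function of $\xi$, so that $-\nabla b_\xi$ is the unit field pointing to $\xi$.
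Let $\pi_\xi(p)\in\partial M$ be the initial point of the geodesic through $p$ that ends at $\xi$. It is continuous in $(\xi,p)$.

The oriented geodesics of $M$ form a smooth surface $\mathcal{G}$, the quotient of the unit tangent bundle $SM$ by the geodesic flow.
If $\omega$ is the Liouville contact form on $SM$, then $d\omega$ descends to an area form on $\mathcal{G}$.
The geodesic flow is Anosov, so the geodesics ending at $\xi$ form a smooth curve $\Lambda_\xi\subset\mathcal{G}$.
This curve is transversal to the curves of geodesics with a common initial point at infinity.
It is also transversal to the curves of geodesics through a common point of $M$, because non-zero stable Jacobi fields do not vanish.

A non-trivial $\gamma\in\Gamma$ acts on $\mathcal{G}$, preserves area and fixes its own axis.
Near the axis it is the inverse of the Poincar\'e map of the corresponding closed geodesic. We need two known results.

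\begin{enumerate}
\item[(A)] (Sternberg's smooth form of the Birkhoff normal form \cite{sternberg}.)
Near the axis there are smooth coordinates $(s,u)$ on $\mathcal{G}$, with area form $ds\wedge du$, in which
\begin{equation}\label{eq:normal}
\gamma(s,u)=\big(\lambda^{-1}e^{-su\,n(su)}\,s,\ \lambda\,e^{su\,n(su)}\,u\big).
\end{equation}
Here $0<\lambda<1$ and $n$ is smooth. We call $n(0)$ the {\it twist} of $\gamma$.
\item[(B)] If the twist of every closed geodesic vanishes, then the curvature is constant.
Indeed, up to a non-zero factor the twist is the value of the Anosov cocycle on the periodic orbit.
By Hurder and Katok \cite{hk}, its vanishing on all periodic orbits makes the stable and unstable foliations smooth.
By Ghys \cite{ghys}, this forces constant curvature.
\end{enumerate}

The proof of the next lemma extracts infinitely many moments from an expansion in the quantities $k^j\lambda^{ik}$, as $k\to\infty$.
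Expansions of this kind are used in inverse problems for the length spectrum; see \cite{dkl}.

\begin{lemma}\label{lem:twist}
Let $\gamma\in\Gamma$ have non-zero twist and attracting point $\xi\in\partial M$.
Let $\mu$ be a compactly supported signed measure of mass zero such that $\int b_\zeta\,d\mu=0$ for all $\zeta\in\partial M$.
Then $(\pi_\xi)_*\mu=0$.
\end{lemma}
{\it Proof.}
Orient the axis towards $\xi$. Use the coordinates (A) on a square $Q=\{|s|,|u|<3r_0\}$, so small that $\lambda e^{su\,n(su)}<1$ on $Q$.
The line $u=0$ is an arc of $\Lambda_\xi$. The line $s=0$ consists of geodesics that start at the repelling point of $\gamma$.

The iterates of $\gamma^{-1}$ contract compact subsets of $\Lambda_\xi$ to the axis.
Both the hypothesis and the conclusion are unchanged if we replace $\mu$ by $\gamma^{-N}_*\mu$.
So we may assume that, for $p$ near the support of $\mu$, the geodesic through $p$ ending at $\xi$ has coordinates $(x(p),0)$ with $|x(p)|<r_0$.

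Over $Q$ choose coordinates $(s,u,t)$ on $SM$, where $t$ is the time along the flow.
By the Poincar\'e lemma, the origin of $t$ can be chosen so that
$$
\omega=dt+s\,du .
$$
The form $\omega$ vanishes on each unit circle $S_pM$, and the image of this circle in $\mathcal{G}$ is transversal to $u=0$.
So near the vector pointing to $\xi$ the circle is given by
\begin{equation}\label{eq:fibre}
t=-\phi_p(u),\qquad s=\phi_p'(u),\qquad\phi_p'(0)=x(p),
\end{equation}
where $\phi_p(u)$ is smooth in $(p,u)$.

Next we describe a sequence of curves that approach $\Lambda_\xi$. Fix $0<u_0<r_0$, and let $\eta$ be the endpoint of the geodesic $(0,u_0)$.
Near this point $(su,u)$ are coordinates, and $\Lambda_\eta$ is transversal to $su=0$.
So $\Lambda_\eta$ has a local equation $u=\chi(su)$, with $\chi$ smooth and $\chi(0)=u_0$.
By the implicit function theorem, the equation
\begin{equation}\label{eq:V}
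V=\chi(\epsilon sV)\,\exp\big(\delta\,sV\,n(\epsilon sV)\big)
\end{equation}
has a smooth solution $V(s,\epsilon,\delta)$ near $u_0$, for $|s|\le2r_0$ and small $(\epsilon,\delta)$. For large $k$ put
$$
u_k(s)=\lambda^k\,V(s,\lambda^k,k\lambda^k).
$$
A point $(s,u)$ on the graph of $u_k$ satisfies $u=\chi(su)\,\big(\lambda e^{su\,n(su)}\big)^k$.
The map (\ref{eq:normal}) preserves $su$, and its inverse decreases $|s|$ and increases $|u|$.
Hence the first $k$ preimages of this point stay in $Q$, and the last one lies on $\Lambda_\eta$.
Thus the graph of $u_k$ is an arc of $\Lambda_{\xi_k}$, where $\xi_k=\gamma^k\eta$.

The section $-\nabla b_{\xi_k}$ of $SM$ pulls $\omega$ back to $-db_{\xi_k}$. On the strip of $M$ swept out by this arc, it follows that
$$
b_{\xi_k}=-t-s\,u_k(s)+\int_0^su_k(v)\,dv+\mathrm{const}.
$$
For $p$ near the support of $\mu$ and small $(\epsilon,\delta)$, solve the system $s=\phi_p'(u)$, $u=\epsilon V(s,\epsilon,\delta)$
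near $(x(p),0)$. Its solution is smooth, by the implicit function theorem. Put
$$
B(p,\epsilon,\delta)=\phi_p(u)-u\,\phi_p'(u)+\epsilon\int_0^sV(v,\epsilon,\delta)\,dv .
$$
By (\ref{eq:fibre}), $B(p,\lambda^k,k\lambda^k)$ equals $b_{\xi_k}(p)$ up to a constant. So the smooth function
$$
h(\epsilon,\delta)=\int B(p,\epsilon,\delta)\,d\mu(p)
$$
vanishes at $(\lambda^k,k\lambda^k)$ for all large $k$.

It follows that the Taylor series of $h$ at the origin is zero. Otherwise let $P$ be its lowest homogeneous part, of degree $N$. Then
$$
h(\lambda^k,k\lambda^k)=\lambda^{kN}\big(P(1,k)+O(k^{N+1}\lambda^k)\big),
$$
which is non-zero for large $k$, because $P(1,k)$ is a non-zero polynomial in $k$.

We now compute some of the Taylor coefficients. Since $u=O(\epsilon)$ and $s=x(p)+O(\epsilon)$,
$$
B(p,\epsilon,\delta)=\phi_p(0)+\epsilon\int_0^{x(p)}V(v,0,\delta)\,dv+O(\epsilon^2).
$$
At $\epsilon=0$, equation (\ref{eq:V}) reads $V=u_0\exp(\delta\,n(0)\,sV)$. Lagrange inversion gives
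$$
V(s,0,\delta)=\sum_{j\ge0}\frac{(j+1)^{j-1}}{j!}\,u_0^{j+1}\,\big(n(0)\,\delta s\big)^j .
$$
So the coefficient of $\epsilon\delta^j$ in $h$ is
$$
\frac{(j+1)^{j-2}}{j!}\,u_0^{j+1}\,n(0)^j\int x(p)^{j+1}\,d\mu(p).
$$
Since $n(0)\ne0$ and $\mu$ has mass zero, all moments of the compactly supported measure $x_*\mu$ vanish. Thus $x_*\mu=0$.
Finally, $\pi_\xi(p)$ is a continuous function of $x(p)$, so $(\pi_\xi)_*\mu=0$.
\qquad$\Box$

\subsection{Recovery from the trace}

\begin{theorem}\label{th:cover}
Let $M$ be the universal cover of a closed surface with a smooth metric of negative curvature.
Let $F_1$ and $F_2$ be compactly supported distributions on $M$.
If $\rho_{F_1}=\rho_{F_2}$, and in particular if $\Sigma_{F_1}=\Sigma_{F_2}$, then $F_1=F_2$.

If the curvature is not constant, it is enough that $\rho_{F_1}(q)-\rho_{F_2}(q)=o(d(q_0,q))$ as $q\to\infty$, for a fixed point $q_0$.
\end{theorem}
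{\it Proof.}
After rescaling, constant curvature is covered by Proposition \ref{prop:hyp}. So assume that the curvature is not constant.
Passing to a double cover, we may assume that the closed surface is oriented.

Put $\mu=F_1-F_2$, and let $q_t$ be the unit speed ray from $q_0$ to $\zeta\in\partial M$. Normalize $b_\zeta(q_0)=0$.
Then $d(q_t,p)=t+b_\zeta(p)+o(1)$ uniformly on the support of $\mu$. Since $\mu$ has mass zero,
$$
\rho_\mu(q_t)=2t\int b_\zeta\,d\mu+o(t).
$$
Hence $\int b_\zeta\,d\mu=0$ for all $\zeta$.

By (B), some $\gamma\in\Gamma$ has non-zero twist, and so do all its conjugates.
Their attracting points form an orbit of $\Gamma$, which is dense in $\partial M$.
By Lemma \ref{lem:twist}, $(\pi_\xi)_*\mu=0$ for all $\xi$ in this orbit.
Testing against continuous functions on $\partial M$ extends the identity to all $\xi\in\partial M$.

A half-plane bounded by a geodesic from $\eta$ to $\xi$ is the preimage under $\pi_\xi$ of one of the two open arcs between $\eta$ and $\xi$.
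So $\mu$ vanishes on all half-planes, and $\mu=0$ by Lemma \ref{lem:half}.
\qquad$\Box$

\medskip
For analytic metrics this also gives recovery on the closed surface itself, from local data.

\begin{corollary}
Let $q$ be a point of a closed surface with an analytic metric of negative curvature.
If two distributions have compact support in $U(q)$ and their Fr\'echet functions agree near $q$, then they are equal.
\end{corollary}
{\it Proof.}
Lift $q$ to $\tilde q$, and lift $U(q)$ to the open Dirichlet domain of $\tilde q$.
The lifted supports are compact in this domain. So near $\tilde q$ the Fr\'echet functions of the lifted distributions
are the lifts of the original ones, and they agree there.
They are analytic on the whole universal cover, so they agree everywhere. Now apply Theorem \ref{th:cover}.
\qquad$\Box$

\subsection{Summary}

Negative curvature alone does not make the covariance field a faithful representation.
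On analytic Hadamard surfaces of revolution, recovery of compactly supported radial distributions fails exactly when the Abel transform of the profile is rational.
Recovery of distributions with finite variance holds on the hyperbolic plane, but fails on some surfaces whose metric and curvature are uniformly close to it.
On universal covers of closed negatively curved surfaces, compactly supported distributions can always be recovered, even from the trace of the field.

Our results are two-dimensional, and they leave two questions open in that dimension.
The first is whether recovery can fail for compactly supported distributions on a Hadamard surface with pinched negative curvature.
The second is whether it holds on a closed negatively curved surface with no restriction on the support.

\end{document}
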